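# Rational solutions of KYP inequalities: existence and computation in polynomial time

Claude

*Autonomous unpublished manuscript*

## Abstract

A feasible linear matrix inequality (LMI) with rational data may have no rational solution, or only solutions that are too large to write down in polynomial time. We show that neither happens for the nonstrict LMI of the Kalman-Yakubovich-Popov (KYP) lemma. The system need not be controllable or stabilizable, and the input weight may be singular. For a single KYP inequality with rational data, we prove the following three results.

- *Feasibility* can be decided exactly in polynomial time. Every feasible inequality has a *rational solution*, and one can be computed in polynomial time.
- A solution is a *limit of rational solutions* if and only if its slack matrix vanishes on the smallest rational subspace that contains the common nullspace of the slack matrices of all solutions.
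- For real continuous-time systems with a negative semidefinite state weight, as in the bounded real and positive real lemmas, the first result also holds for *positive definite* and for *positive semidefinite* solutions.

An example with four states has a three-dimensional solution set with exactly one rational point. Variations on it show that the sign assumption in the third result cannot be dropped, and that dual certificates of infeasibility can all be irrational.

## 1 Introduction

Vandenberghe and Balakrishnan [24] used theorems of alternatives to study LMIs of the form

$$\begin{bmatrix} A^TP+PA & PB\\ B^TP & 0\end{bmatrix}\le M=\begin{bmatrix}M_{11}&M_{12}\\ M_{12}^T&M_{22}\end{bmatrix}, \tag{1}$$

with $M_{12}=0$ and $M_{22}=I$ (see also [1]). In their approach a matrix $P$ certifies feasibility and a dual matrix $Z$ certifies infeasibility. The strict inequality needs no assumptions, while the nonstrict one needs a constraint qualification, which they derive from controllability.

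We ask whether these certificates can be written down exactly. If $A$, $B$, $M$ are rational, is there a rational $P$, or a rational $Z$, and can it be found in polynomial time?

For general LMIs there are two obstacles. Rational solutions need not exist, even in sum-of-squares problems [21], and all solutions can be doubly exponentially large [19]. The exact algorithms in [7, 18] run in polynomial time when the order of the LMI or the number of variables is fixed, and in (1) both grow with the number of states. The closest earlier results are of two kinds.

- If $(A,B)$ is controllable, feasibility of (1) amounts to positive semidefiniteness of a univariate matrix polynomial. The existence of a rational solution can then be deduced from a theorem of Fernando, Ruiz and Scheiderer [4]. For scalar polynomials, which correspond to one input, algorithms of polynomial bit complexity are known [13]. Rational certificates modulo a scalar polynomial are studied in [9].
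- Without controllability, solvability conditions for Riccati inequalities were given by Faibusovich [3] and Scherer [22]. Scherer [23] also found a complete algebraic test for the Lyapunov inequality. Related descriptions by invariant and deflating subspaces appear in [10, 15, 20]. These results concern real or complex solutions.

To our knowledge, neither rational solvability nor polynomial bit complexity has been established for (1) with arbitrary $(A,B)$. We prove both, by constructing a rational invariant subspace whose removal leaves a strictly feasible Riccati inequality. The strict KYP lemma then applies without a constraint qualification.

Several ingredients are borrowed. Using half of each Jordan chain at an imaginary eigenvalue is classical for controllable Riccati equations [10]. The fact that a rational Gram matrix must also annihilate the algebraic conjugates of its null vectors is exploited in [11, 21]. The main point here is that, for a KYP inequality, these additional conditions can always be met.

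## 2 KYP inequalities with rational data

### 2.1 Definition

By a *KYP inequality* we mean a constraint

$$S(P)=M-E^*PF-F^*PE\ge 0 \tag{2}$$

on a matrix $P=P^*\in\mathbf C^{n\times n}$. Here $M=M^*$, $E,F\in\mathbf C^{n\times r}$, and $F-sE$ has rank $n$ for at least one $s\in\mathbf C$. We call $S(P)$ the *slack matrix*.

The choice $E=[\,I\;\;0\,]$, $F=[\,A\;\;B\,]$ gives (1). The choice $E=[\,A+I\;\;B\,]$, $F=\frac12[\,A-I\;\;B\,]$ gives its discrete-time counterpart. The rank condition holds in both cases for all $A$ and $B$.

A matrix is *rational* if its entries are in $\mathbf Q(j)$, where $j^2=-1$. A subspace is rational if it has a rational basis. The *rational hull* of a set of vectors is the smallest rational subspace that contains it.

Running times count bit operations. We use the standard polynomial-time algorithms for linear algebra over $\mathbf Q$ [6], for determinants, greatest common divisors and discriminants of polynomials in at most two variables, for Sturm sequences [2], and for factoring in $\mathbf Q[t]$ [12]. Linear algebra over a number field reduces to linear algebra over $\mathbf Q$, with dimensions multiplied by the degree. Empty matrices are allowed throughout.

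### 2.2 Rational solutions

Suppose (2) is feasible. Let $\mathcal Z$ be the intersection of the nullspaces of $S(P)$ over all solutions $P$, and let $\mathcal Z_{\rm rat}$ be its rational hull. If the data are rational, every rational solution satisfies $S(P)\mathcal Z_{\rm rat}=0$. The main result says that this is the only obstruction.

**Theorem 1** *There is a polynomial-time algorithm that decides whether a KYP inequality (2) with rational data is feasible and, if it is, returns a rational solution $P$ with $\ker S(P)=\mathcal Z_{\rm rat}$. If the data are real, then $P$ is real.*

The proof is given in §3 and §4.

**Corollary 1** *If (2) has rational data and is feasible, the closure of its set of rational solutions is*
$$\{P\mid S(P)\ge0,\ S(P)\mathcal Z_{\rm rat}=0\}.$$
*In particular, the rational solutions are dense in the solution set if and only if $\mathcal Z$ is rational.*

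To see this, note that the displayed set is closed and convex and contains all rational solutions. By theorem 1 it has an interior point relative to the affine space $\{P\mid S(P)\mathcal Z_{\rm rat}=0\}$. Rational points are dense in that space.

### 2.3 An example

Consider (1) with

$$A=\begin{bmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\2&0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\0\\1\end{bmatrix},\qquad M=\begin{bmatrix}0_{4\times4}&0\\0&1\end{bmatrix}.$$

Let $\theta=2^{1/4}$, $\lambda=j\theta$, and $x=(1,\lambda,\lambda^2,\lambda^3)$, so that $Ax=\lambda x$. The vector $w=(x,0)$ satisfies $w^*S(P)w=0$ for all $P$. Every solution therefore has $S(P)w=0$, *i.e.*,
$$(A^T+\lambda I)Px=0,\qquad B^TPx=0.$$
Controllability gives $Px=0$. The entries of $x$ are linearly independent over $\mathbf Q(j)$, so $P=0$ is the only rational solution.

Let $y_\pm$ be real left eigenvectors of $A$ for $\pm\theta$. Every real solution annihilates $x$ and $\bar x$, so its range lies in the span of $y_+$ and $y_-$. For small $\epsilon>0$, the matrix $\hat P=\epsilon(y_-y_-^T-y_+y_+^T)$ makes $-A^T\hat P-\hat PA-\hat PBB^T\hat P$ positive definite on this span. The real solution set is therefore three-dimensional.

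**Remarks:**

- A sign constraint on $P$ can destroy rational solvability. Choose a real rational $P_1<\hat P$ close enough to $\hat P$ to have a positive eigenvalue, and replace $M$ by $S(P_1)$. The new LMI has the solution $\hat P-P_1>0$. Its only rational solution is $-P_1$, which is not positive semidefinite.

- Theorem 1 has no dual counterpart. Keep $A$, and take $B=0$, $M=\mathbf{diag}(-I,1)$. A certificate of infeasibility is a matrix $Z\ge0$ with $AZ_{11}+Z_{11}A^T=0$ and $\mathbf{Tr}\,MZ<0$. One is $\mathbf{diag}(\mathbf{Re}\,xx^*,0)$. Every certificate has $2\theta y_+^TZ_{11}y_+=0$, and hence $Z_{11}y_+=0$, with $y_+=(\theta^3,\theta^2,\theta,1)$. For rational $Z$ this forces $Z_{11}=0$, so no certificate is rational. (Rationality of infeasibility certificates for general LMIs is studied in [16].)

## 3 Riccati inequalities

### 3.1 Definition

A *Riccati inequality* in the variable $X=X^*\in\mathbf C^{\nu\times\nu}$ is

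$$\mathcal R(X)=Q-\Phi^*X-X\Phi-XDX\ge0, \tag{3}$$

where $Q=Q^*$ and $D\ge0$. We associate with it the matrices

$$\Psi=\begin{bmatrix}Q&-\Phi^*\\-\Phi&-D\end{bmatrix},\quad J=\begin{bmatrix}0&jI\\-jI&0\end{bmatrix},\quad H=J\Psi=-j\begin{bmatrix}\Phi&D\\Q&-\Phi^*\end{bmatrix}, \tag{4}$$

and the nondegenerate Hermitian form $\langle v,w\rangle=w^*Jv$. Orthogonality refers to this form unless we say otherwise. Since $\langle Hv,w\rangle=w^*\Psi v$, the matrix $H$ is selfadjoint for the form. Its characteristic polynomial is real, and its root subspaces $V_\beta$ and $V_\gamma$ are orthogonal unless $\gamma=\bar\beta$.

A subspace is *neutral* if the form vanishes on it. The graph $\mathcal G=\{(x,Xx)\}$ of a Hermitian $X$ is neutral, and on it $\Psi$ takes the values $x^*\mathcal R(X)x$. The subspace $\mathcal V=\{0\}\times\mathbf C^\nu$ is also neutral, and $\Psi\le0$ on $\mathcal V$.

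If $\mathcal L$ is a neutral subspace of dimension $\nu$ on which $\Psi$ is semidefinite, then

$$v\in\mathcal L,\quad v^*\Psi v=0\quad\Longrightarrow\quad Hv\in\mathcal L. \tag{5}$$

Indeed, semidefiniteness gives $\langle Hv,w\rangle=0$ for all $w\in\mathcal L$, and $\mathcal L^\perp=\mathcal L$.

### 3.2 Reduction to a Riccati inequality

Assume (2) has rational data and is feasible. Put $G(\omega)=F-j\omega E$. For real $\omega$,

$$S(P)=M-E^*PG(\omega)-G(\omega)^*PE. \tag{6}$$

The rank of $G(\omega)$ is less than $n$ for at most $n$ values of $\omega$. Choose distinct integers $\omega_1,\ldots,\omega_{r+1}$ in $[0,n+r]$ at which it equals $n$.

By (6), $M$ is positive semidefinite on $\ker G(\omega_i)$. Hence
$$\mathcal K_i=\{w\in\ker G(\omega_i)\mid w^*Mw=0\}$$
is a rational subspace, and $\mathcal K_i\subseteq\mathcal Z$. Counting dimensions, we find a $k$ with $0\le k\le r$ such that
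$$\mathcal K_{k+1}\subseteq\mathcal K,\qquad\text{where }\ \mathcal K=\mathcal K_1+\cdots+\mathcal K_k .$$
Write $\omega_0=\omega_{k+1}$ and $G=G(\omega_0)$. For $i\le k$ and $w\in\mathcal K_i$ we have $Gw=j(\omega_i-\omega_0)Ew$. Therefore $G\mathcal K=E\mathcal K$.

The linear equations $S(P)\mathcal K=0$ are solvable, so they have a rational Hermitian solution $P_0$. If $P$ is another solution and $w\in\mathcal K_i$, $i\le k$, then (6) gives $G(\omega_i)^*(P-P_0)Ew=0$. Since $G(\omega_i)$ has rank $n$, it follows that $(P-P_0)E\mathcal K=0$. Every solution of (2) thus has the form

$$P=P_0+\Pi^*X\Pi,\qquad X=X^*, \tag{7}$$

where $\Pi$ is a rational matrix of full row rank with nullspace $E\mathcal K$. Conversely, every matrix (7) satisfies $S(P)\mathcal K=0$.

The matrix $\Pi G$ has full row rank and nullspace $\mathcal K+\ker G$. Let $T_1$ be a rational right inverse of $\Pi G$. Let the columns of $T_2$ be a rational basis of a complement of $\mathcal K\cap\ker G$ in $\ker G$. The columns of $T=[\,T_1\;\;T_2\,]$ form a basis of a complement of $\mathcal K$, and $\Pi GT=[\,I\;\;0\,]$. Writing $\Pi ET=[\,\tilde A\;\;\tilde B\,]$, we obtain

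$$T^*S(P)T=\begin{bmatrix}\tilde M_{11}-\tilde A^*X-X\tilde A&\tilde M_{12}-X\tilde B\\ \tilde M_{12}^*-\tilde B^*X&R\end{bmatrix},$$

where $\tilde M_{11}$, $\tilde M_{12}$, $R$ are the blocks of $T^*S(P_0)T$. Here $R=T_2^*MT_2>0$, because $\mathcal K_{k+1}\subseteq\mathcal K$.

Taking the Schur complement, we see that (7) solves (2) if and only if $X$ solves (3) with
$$Q=\tilde M_{11}-\tilde M_{12}R^{-1}\tilde M_{12}^*,\quad \Phi=\tilde A-\tilde BR^{-1}\tilde M_{12}^*,\quad D=\tilde BR^{-1}\tilde B^*.$$
Moreover,

$$\ker S(P)=\mathcal K+\{\Lambda(x,Xx)\mid \mathcal R(X)x=0\}, \tag{8}$$

where $\Lambda(x,p)=T_1x+T_2R^{-1}(\tilde B^*p-\tilde M_{12}^*x)$. The linear map $\Lambda$ is rational and satisfies

$$\Pi G\Lambda(x,p)=x,\qquad \Pi E\Lambda(x,p)=\Phi x+Dp,\qquad Dp=0\ \Longrightarrow\ \Lambda(0,p)=0. \tag{9}$$

### 3.3 The strict inequality

We use the strict KYP lemma [24, theorem 3] in its complex form [14, theorem 1.6]. For $D=B_0B_0^*$, it states that $\mathcal R(X)>0$ is feasible if and only if, for all real $t$,

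$$(jtI-\Phi)u=B_0v,\quad (u,v)\ne0\quad\Longrightarrow\quad u^*Qu+v^*v>0. \tag{10}$$

**Lemma 1** *Suppose $\Psi-tJ$ has $\nu$ positive eigenvalues for every real $t$. Then $\mathcal R(X)>0$ is feasible. If the data are rational, a rational solution can be computed in polynomial time.*

We first prove feasibility. If $(u,v)$ violates (10), then $u\neq0$. For $z=(au,p)$ with arbitrary $a\in\mathbf C$ and $p\in\mathbf C^\nu$,
$$z^*(\Psi-tJ)z=|a|^2(u^*Qu+v^*v)-\|av-B_0^*p\|^2\le0 .$$
These vectors form a subspace of dimension $\nu+1$, which contradicts the assumption.

Next we bound the margin of feasibility. Let $\mu(t)$ be the $\nu$th largest eigenvalue of $\Psi-tJ$. It is continuous and tends to infinity with $|t|$, so it attains a minimum $\mu_\star>0$ at some $t_\star$.

Let $f\in\mathbf Q[t,\mu]$ be the squarefree part of $\det(\Psi-tJ-\mu I)$. We can take $f$ monic in $t$, and its discriminant with respect to $t$ is a nonzero polynomial in $\mu$. If $\partial f/\partial t$ were nonzero at $(t_\star,\mu_\star)$, the implicit function theorem would make $\mu(t)$ injective near $t_\star$. This is impossible at a minimum. Hence $\mu_\star$ is a root of the discriminant. Cauchy's bound on nonzero roots now yields, in polynomial time, a rational $\epsilon$ with $0<\epsilon<\min\{1,\mu_\star\}$.

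Applying the first part to $\Psi-\epsilon I$, we find an $X_0$ with
$$\mathcal R(X_0)>\epsilon(I+X_0^2).$$
Let $c\ge1$ be an integer of polynomial size that bounds $\|Q\|$, $\|\Phi\|$ and $\|D\|$. Then $\epsilon\|X_0\|^2\le c+2c\|X_0\|$, so $\|X_0\|\le\rho=3c/\epsilon$. On the ball of radius $\rho+2$, the map $\mathcal R$ has Lipschitz constant $2c(\rho+3)$. Put $\eta=\epsilon/(8c(\rho+3))$. The convex set
$$\{X\mid \|X\|\le\rho+1,\ \mathcal R(X)\ge(\epsilon/2)I\}$$
contains a ball of radius $\eta$, and every point within $\eta$ of this set satisfies $\mathcal R(X)>0$.

Symmetric Gaussian elimination gives an exact separation oracle for the set. The ellipsoid method [6, §3.2] finds a rational point within $\eta$ of it in time polynomial in the data size and $\log(\rho/\eta)$. This proves the lemma.

## 4 The nonstrict inequality

In this section (3) has rational data. Let $q\in\mathbf Q[t]$ be an irreducible factor of $\det(tI-H)$ with a real root $\alpha$, and put
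$$L=\mathbf Q(\alpha,j),\qquad N=H-\alpha I.$$

### 4.1 Jordan chains

The canonical form of a selfadjoint matrix [5, theorem 5.1.1] states that $V_\alpha$ is an orthogonal direct sum of chains $e_0,\ldots,e_{\ell-1}$ with
$$Ne_i=e_{i+1},\qquad e_\ell=0,\qquad \langle e_i,e_k\rangle=\pm\delta_{i+k,\ell-1},$$
with one sign for each chain. We need a version that can be computed over $L$.

**Lemma 2** *One can compute in polynomial time bases over $L$ of subspaces $W_\ell$, $\ell\ge1$, such that $N^\ell W_\ell=0$,*
$$V_\alpha=\bigoplus_\ell\bigoplus_{k=0}^{\ell-1}N^kW_\ell,$$
*and, for $w\in W_\ell$ and $w'\in W_{\ell'}$,*

$$\langle N^kw,w'\rangle=0\quad\text{unless }\ell=\ell'\text{ and }k=\ell-1. \tag{11}$$

*The Hermitian form $b_\ell(w,w')=\langle N^{\ell-1}w,w'\rangle$ is nondegenerate on $W_\ell$.*

To prove this, consider the following equations for operators $\Xi$ and $\Gamma$ on $V_\alpha$:
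$$\Gamma=N\Xi-\Xi N,\qquad \Gamma N-N\Gamma=2N,\qquad \langle\Gamma v,w\rangle+\langle v,\Gamma w\rangle=0\ \text{ for all }v,w.$$
In a basis over $L$, they are linear equations with coefficients in $\mathbf Q(\alpha)$ for the real and imaginary parts of the entries. They are solvable: on each canonical chain take $\Xi e_i=i(\ell-i)e_{i-1}$ and $\Gamma e_i=(2i+1-\ell)e_i$. We can therefore compute a solution over $L$.

By Morozov's lemma [8, §III.11], the first two equations imply that there is a $\Xi'$ with $\Gamma=N\Xi'-\Xi'N$ and $\Gamma\Xi'-\Xi'\Gamma=-2\Xi'$. Thus $V_\alpha$ is a representation of $\mathfrak{sl}_2$. It is consequently a direct sum of Jordan chains $w,Nw,\ldots,N^{\ell-1}w$ with $\Gamma N^kw=(2k+1-\ell)N^kw$. The first vectors of the chains of length $\ell$ span
$$W_\ell=\{w\in V_\alpha\mid \Gamma w=(1-\ell)w,\ N^\ell w=0\}.$$

By the third equation, $\langle N^kw,w'\rangle$ can be nonzero only if $k=(\ell+\ell')/2-1$. If $\ell\ne\ell'$, such an integer $k$ is at least $\min\{\ell,\ell'\}$, and the product vanishes because $N$ is selfadjoint. This proves (11). The forms $b_\ell$ are nondegenerate because $\langle\cdot,\cdot\rangle$ is nondegenerate on $V_\alpha$.

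### 4.2 Consequences of feasibility

The eigenspace of $\alpha$ is $\ker N=\bigoplus_\ell N^{\ell-1}W_\ell$. We record its intersection with $\mathcal V$ by the subspaces

$$U_\ell=\Big\{w\in W_\ell\ \Big|\ N^{\ell-1}w+\sum_{k>\ell}N^{k-1}w_k\in\mathcal V\ \text{ for some }w_k\in W_k\Big\}. \tag{12}$$

Their dimensions add up to $\dim(\ker N\cap\mathcal V)$. They are all zero unless $j\alpha$ is an uncontrollable mode of $(\Phi,D)$.

For a solution $X$ of (3), define a positive semidefinite form on vectors $v=(x,p)$ by
$$\pi_X(v)=x^*\mathcal R(X)x+(p-Xx)^*D(p-Xx).$$

**Lemma 3** *Let $X$ be any solution of (3), and let $W_\ell$ be any subspaces with the properties in lemma 2.*

*(a) If $N^\ell z=0$, then $\pi_X(N^kz)=0$ for all $k\ge\lfloor\ell/2\rfloor$.*

*(b) If $\ell$ is even, $b_\ell$ is positive semidefinite on $U_\ell$.*

*(c) If $\ell$ is odd, $b_\ell$ vanishes on $U_\ell$, and $\dim U_\ell=\frac12\dim W_\ell$.*

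Write $v=v_++v_-$, with $v_+$ in the graph $\mathcal G$ of $X$ and $v_-\in\mathcal V$. Both subspaces are neutral, so for every real $t$,

$$\pi_X(v)=v_+^*\Psi v_+-v_-^*\Psi v_-=\mathbf{Re}\,\langle(N-tI)v,\ v_+-v_-\rangle. \tag{13}$$

Suppose $N^\ell z=0$, and put $v(t)=\sum_{i=0}^{\ell-1}t^iN^{\ell-1-i}z$ and $e=v(0)$. Then $(N-tI)v(t)=-t^\ell z$, and (13) gives

$$0\le\pi_X(v(t))=-t^\ell\,\mathbf{Re}\,\langle z,e_+-e_-\rangle+O(|t|^{\ell+1})\qquad(t\to0). \tag{14}$$

Since $\pi_X$ is the square of a seminorm, it must vanish on the coefficients of $t^i$ in $v(t)$ with $2i<\ell$. This proves (a).

Next, take $w\in U_\ell$ and $w_k$ as in (12), and let $z=w+\sum_{k>\ell}N^{k-\ell}w_k$. Then $N^\ell z=0$ and $e\in\mathcal V$, and (11) gives $\langle z,e\rangle=b_\ell(w,w)$. The leading term in (14) is $t^\ell b_\ell(w,w)$. Hence $b_\ell(w,w)\ge0$, with equality if $\ell$ is odd.

It remains to find $\dim U_\ell$. Define $\tilde U_\ell$ as in (12), with $\mathcal G$ in place of $\mathcal V$. The same argument shows that $b_\ell\le0$ on $\tilde U_\ell$, with equality if $\ell$ is odd. Since $b_\ell$ is nondegenerate,

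$$\dim U_\ell+\dim\tilde U_\ell\le\dim W_\ell . \tag{15}$$

If $Nv=0$, then (13) with $t=0$ gives $v_\pm^*\Psi v_\pm=0$. By (5), $Nv_+=-Nv_-$ lies in $\mathcal G\cap\mathcal V=\{0\}$. Therefore
$$\ker N=(\ker N\cap\mathcal G)\oplus(\ker N\cap\mathcal V).$$
The two sides of (15) thus have the same sum over $\ell$, and equality holds for each $\ell$. For odd $\ell$, both subspaces are neutral for $b_\ell$, so each has dimension at most $\frac12\dim W_\ell$. This proves (c).

### 4.3 A rational invariant subspace

A Jordan chain $e_0,\ldots,e_{2h-1}$ at a real eigenvalue, ordered as in §4.1, is called *positive* if $\langle e_i,e_k\rangle=\delta_{i+k,2h-1}$. If $\mathcal N$ is neutral and $H$-invariant, then $H$ and the form pass to the quotient $\mathcal N^\perp/\mathcal N$.

**Lemma 4** *Suppose (3) has rational data and is feasible. One can compute in polynomial time a rational subspace $\mathcal N$ with the following properties.*

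*(a) $\mathcal N$ is neutral and $H$-invariant, and $\mathcal N\cap\mathcal V=\{0\}$.*

*(b) In $\mathcal N^\perp/\mathcal N$, the root subspace of each real eigenvalue is an orthogonal direct sum of positive chains.*

*(c) $\mathcal N$ is the rational hull of a set of vectors $v$ that satisfy $\pi_X(v)=0$ for every solution $X$.*

We first work at the single eigenvalue $\alpha$, with all bases over $L$. Fix $\ell$, and in this paragraph take orthogonal complements in $W_\ell$ with respect to $b_\ell$. Let $u_1,\ldots,u_d$ be a basis of $U_\ell\cap U_\ell^\perp$. Let $U'$ and $U''$ be complements of this intersection in $U_\ell$ and $U_\ell^\perp$, respectively. They are nondegenerate and mutually orthogonal. Hence $(U'+U'')^\perp$ is nondegenerate, has dimension $2d$, and contains the $u_i$. Choose $y_i'$ in it with $b_\ell(y_i',u_k)=\delta_{ik}$, and put
$$y_i=y_i'-\tfrac12\sum_kb_\ell(y_i',y_k')u_k .$$
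Then $b_\ell(y_i,u_k)=\delta_{ik}$, $b_\ell(y_i,y_k)=0$, and $W_\ell=U'\oplus U''\oplus\mathrm{span}\{u_i,y_i\}$. By lemma 3, $b_\ell$ is positive definite on $U'$, and $U'=U''=\{0\}$ if $\ell$ is odd.

With $h=\lfloor\ell/2\rfloor$, define
$$z_i^\pm=y_i\pm N^{\ell-2h}u_i,\qquad Z_\ell^+=U'+\mathrm{span}\{z_i^+\},\qquad Z_\ell^-=U''+\mathrm{span}\{z_i^-\}.$$
From (11),

$$\langle N^kz_i^\pm,z_{i'}^\pm\rangle=\pm2\,\delta_{ii'}\delta_{k,2h-1},\qquad \langle N^kz_i^+,z_{i'}^-\rangle=0. \tag{16}$$

So if $z$ and $z'$ each belong to one of the spaces $Z_\ell^\pm$, then $\langle N^kz,z'\rangle=0$ unless the spaces have the same index and sign and $k=2h-1$. For $h\ge1$, the form $\langle N^{2h-1}z,z'\rangle$ is positive definite on $Z_\ell^+$. Set
$$\mathcal N_\alpha=\sum_\ell\sum_{k=h}^{\ell-1}N^kZ_\ell^-,\qquad \mathcal C_\alpha=\sum_\ell\sum_{k=0}^{2h-1}N^kZ_\ell^+ .$$
The subspace $\mathcal N_\alpha$ is invariant, neutral, and orthogonal to $\mathcal C_\alpha$. The sum defining $\mathcal C_\alpha$ is direct and nondegenerate, because its Gram matrix is nonsingular.

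We have $N^{\ell-1}Z_\ell^-=N^{\ell-1}Y_\ell$, where $Y_\ell=U''+\mathrm{span}\{y_i-u_i\}$ for even $\ell$ and $Y_\ell=\mathrm{span}\{y_i\}$ for odd $\ell$. The chains spanning $\mathcal N_\alpha$ therefore end in independent eigenvectors. They are independent, and
$$\mathcal N_\alpha\cap\ker N=\bigoplus_\ell N^{\ell-1}Y_\ell .$$
If a nonzero vector of this sum lay in $\mathcal V$, its nonzero component of smallest index $\ell$ would come from $Y_\ell\cap U_\ell=\{0\}$. Hence

$$\mathcal N_\alpha\cap\ker N\cap\mathcal V=\{0\}. \tag{17}$$

For both parities of $\ell$,
$$2(\ell-h)\dim Z_\ell^-+2h\dim Z_\ell^+=\ell\dim W_\ell .$$
Thus $2\dim\mathcal N_\alpha+\dim\mathcal C_\alpha=\dim V_\alpha$, and the orthogonal complement of $\mathcal N_\alpha$ in $V_\alpha$ is $\mathcal N_\alpha\oplus\mathcal C_\alpha$. Also $N^{2h}Z_\ell^+\subseteq\mathcal N_\alpha$: this space is zero for even $\ell$, and equals $N^{\ell-1}Z_\ell^-$ for odd $\ell$. Orthonormal bases of the spaces $Z_\ell^+$, $\ell\ge2$, for the positive definite forms above now show that

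$$(\mathcal N_\alpha^\perp\cap V_\alpha)/\mathcal N_\alpha\ \text{ is an orthogonal direct sum of positive chains.} \tag{18}$$

These orthonormal bases are needed only in the proof and are not computed.

The next step is to add the algebraic conjugates. Since $\alpha$ is real, $[L:\mathbf Q]=2\deg q$, so $q$ is irreducible over $\mathbf Q(j)$. For every root $\beta$ of $q$ there is an embedding $\sigma_\beta:L\to\mathbf C$ that fixes $j$ and maps $\alpha$ to $\beta$. We apply it to subspaces through their bases. It preserves dimensions, sums and intersections, and for $v,w\in L^{2\nu}$,

$$\langle\sigma_\beta v,\sigma_{\bar\beta}w\rangle=\sigma_\beta\langle v,w\rangle. \tag{19}$$

Define
$$\mathcal N=\bigoplus_q\ \bigoplus_{q(\beta)=0}\sigma_\beta\mathcal N_\alpha,$$
where $q$ runs over the distinct monic irreducible factors with a real root, and one real root $\alpha$ is chosen for each $q$.

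If $v=\sum_{i<\deg q}\alpha^iv_i$ with $v_i$ rational, then the rational hull of $v$ is the span of the $v_i$. By the Vandermonde determinant, it is also the span of the vectors $\sigma_\beta v$. So $\mathcal N$ is the rational hull of the spaces $\mathcal N_\alpha$, and a rational spanning set can be read off from their bases. Property (c) follows from lemma 3(a).

The subspace $\mathcal N$ is invariant. It is neutral by (19) and the orthogonality of root subspaces. Consequently $v^*\Psi v=\langle Hv,v\rangle=0$ on $\mathcal N$, and (5) shows that $\mathcal N\cap\mathcal V$ is invariant. If this intersection were nonzero, it would contain an eigenvector for some $\beta$. Applying $\sigma_\beta$ to (17) rules this out. This proves (a).

Every real eigenvalue $\beta$ of $H$ is a root of one of the factors $q$. By (19), $\sigma_\beta$ carries the subspaces and bases chosen at $\alpha$ to valid choices at $\beta$. Lemma 3 applies at $\beta$ as well, so $b_\ell$ is positive definite on $\sigma_\beta U'$. Hence (18) holds at $\beta$, which proves (b).

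Finally, the computation has a fixed number of stages: the factors $q$, the spaces $V_\alpha$, the operators $\Gamma$, the spaces $W_\ell$, $U_\ell$, $Z_\ell^-$, and $\mathcal N$. Within a stage, the different $q$ and $\ell$ are treated independently, each by a bounded number of polynomial-time operations over a field of degree at most $4\nu$. All intermediate results therefore have polynomial size. This completes the proof of lemma 4.

### 4.4 Proof of theorem 1

Assume (2) is feasible. Reduce it to (3) as in §3.2, and compute $\mathcal N$.

Let the columns of $\begin{bmatrix}V_1\\V_2\end{bmatrix}$ be a rational basis of $\mathcal N$. By lemma 4(a), $V_1$ has a rational left inverse $V_1^+$, and $V_1^*V_2$ is Hermitian. The matrix
$$X_1=V_2V_1^++(V_2V_1^+)^*-(V_1^+)^*V_2^*V_1V_1^+$$
is rational and Hermitian, and $X_1V_1=V_2$.

Let $\hat\Pi$ be a rational matrix of full row rank whose nullspace is the range of $V_1$, and let $\hat T$ be a rational right inverse. Consider
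$$X=X_1+\hat\Pi^*\hat X\hat\Pi,\qquad \hat X=\hat X^* .$$
The graph of $X$ is neutral and contains $\mathcal N\supseteq H\mathcal N$, so $\mathcal R(X)V_1=0$. On the complementary range of $\hat T$,

$$\hat T^*\mathcal R(X)\hat T=\begin{bmatrix}I\\ \hat X\end{bmatrix}^*\hat\Psi\begin{bmatrix}I\\ \hat X\end{bmatrix},\qquad \hat\Psi=\Omega^*\Psi\Omega,\qquad \Omega=\begin{bmatrix}\hat T&0\\X_1\hat T&\hat\Pi^*\end{bmatrix}. \tag{20}$$

This is again a Riccati expression, because the lower right block of $\hat\Psi$ is $-\hat\Pi D\hat\Pi^*\le0$.

We now check the assumption of lemma 1. The matrix $\hat J=\Omega^*J\Omega$ has the same form as $J$. The columns of $\Omega$ are orthogonal to $\mathcal N$, so by a dimension count they give a basis of $\mathcal N^\perp/\mathcal N$. In this basis, $\hat\Psi-t\hat J$ represents the form $\langle(H-tI)v,w\rangle$. By lemma 4(b), for real $t$ this form splits into parts of two kinds.

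- On the sum of the root subspaces of the nonreal eigenvalues, it is nondegenerate. It vanishes on the part belonging to the upper half plane and on the part belonging to the lower half plane. Half of its eigenvalues are therefore positive.
- On a positive chain of length $2h$ at $\beta$, its matrix has entries
$$\delta_{i+k,2h-2}+(\beta-t)\,\delta_{i+k,2h-1},\qquad 0\le i,k<2h.$$
For $t\ne\beta$ this matrix is nonsingular with a zero diagonal block of order $h$. For $t=\beta$ it is the reversal matrix of order $2h-1$, bordered by zeros. In both cases it has $h$ positive eigenvalues.

Lemma 1 therefore produces a rational $\hat X$ that makes (20) positive definite. The corresponding $X$ solves (3), and $\ker\mathcal R(X)$ is the range of $V_1$. By (7) and (8), we obtain a rational solution $P$ of (2) with

$$\ker S(P)=\mathcal K+\Lambda\mathcal N . \tag{21}$$

This nullspace contains $\mathcal Z_{\rm rat}$. For the reverse inclusion, let $v=(x,p)$ be one of the vectors in lemma 4(c), and let $X'$ be any solution of (3). Then $\mathcal R(X')x=0$ and $D(p-X'x)=0$. By (9), $\Lambda v=\Lambda(x,X'x)$, and so $\Lambda v\in\mathcal Z$ by (8). The rational subspace $\Lambda^{-1}\mathcal Z_{\rm rat}$ contains all these vectors, hence it contains $\mathcal N$. Since $\mathcal K\subseteq\mathcal Z$, we conclude that $\ker S(P)=\mathcal Z_{\rm rat}$.

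If the data are real, we return $\mathbf{Re}\,P$. It is a rational solution, and the nullspace of its slack matrix is contained in $\ker S(P)$, so it also equals $\mathcal Z_{\rm rat}$.

To decide feasibility of an arbitrary input, we run the procedure for the polynomial number of steps that it needs on feasible inputs, and check the output in exact arithmetic. If any step or the check fails, the inequality is infeasible. This proves theorem 1.

## 5 Positive solutions

Storage functions are usually required to be nonnegative, and §2.3 shows that this can exclude all rational solutions. In the bounded real lemma, however, $M_{11}=-C^TC$, and in the positive real lemma $M_{11}=0$. The next theorem covers both, without assuming minimality.

**Theorem 2** *Suppose $A$, $B$, $M$ are real and rational, and $M_{11}\le0$. One can decide in polynomial time whether (1) has a solution $P>0$ and, if so, compute a real rational one. The same holds with $P\ge0$ in place of $P>0$.*

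As before, it is enough to give a procedure that succeeds whenever such a solution exists.

We start with an observation. If $P$ is a solution and $Px=0$, then $w=(x,0)$ satisfies $0\le w^*S(P)w=x^*M_{11}x\le0$. Hence $S(P)w=0$ and $M_{11}x=0$, which together give

$$Px=0\quad\Longrightarrow\quad S(P)w=0,\quad PAx=0,\quad Mw=0. \tag{22}$$

First, assume all eigenvalues of $A$ have negative real part, and let $P$ be the solution from theorem 1. Since $A^TP+PA\le0$, we have $P\ge0$. We show that if $P$ is singular, then so is every solution.

By (22), $\ker P$ is $A$-invariant, so it contains an eigenvector $x$, with eigenvalue $\lambda$. By (21), $w=(x,0)$ can be written as $w=w_0+\Lambda v$ with $w_0\in\mathcal K$ and $v=(\xi,p)\in\mathcal N$. Applying $\Pi$ to $Gw=(\lambda-j\omega_0)Ew$ and using (9), we get
$$\xi=(\lambda-j\omega_0)(\Phi\xi+Dp).$$
Put $\beta=-j/(\lambda-j\omega_0)$. By (4), $Hv-\beta v$ lies in $\mathcal N\cap\mathcal V=\{0\}$.

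If $v\ne0$, then $\beta$ is a nonzero root of a factor $q$ with a real root $\alpha$, which is also nonzero. Since $A$ is rational and $\lambda=\sigma_\beta(j\omega_0-j/\alpha)$, the imaginary number $j\omega_0-j/\alpha$ is then an eigenvalue of $A$. This is a contradiction. Hence $w\in\mathcal K$ and $\Pi x=0$. By (7), all solutions agree with $P$ on $x$, so all are singular.

Next, let $A$ be arbitrary, and suppose a positive definite solution exists. Then $A$ has no eigenvalues in the open right half plane, and its imaginary eigenvalues are nondefective. If $\chi$ is its characteristic polynomial, the imaginary eigenvalues are the roots of the rational polynomial $\gcd(\chi(s),\chi(-s))$. A real rational change of coordinates therefore gives $A=\mathbf{diag}(A_{\rm s},A_{\rm c})$, with $A_{\rm s}$ stable and $A_{\rm c}$ diagonalizable with imaginary spectrum.

For any solution $P$ and any eigenvector $x$ of the second block, $w=(x,0)$ again satisfies $w^*S(P)w=x^*M_{11}x$. So $S(P)$ and $M_{11}$ vanish on this block of coordinates. The off-diagonal block of $P$ then satisfies $A_{\rm s}^TP_{\rm sc}+P_{\rm sc}A_{\rm c}=0$, and is zero. The LMI thus splits into an inequality (1) for $(A_{\rm s},B_{\rm s})$, which we have already treated, and the linear equations

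$$A_{\rm c}^TP_{\rm c}+P_{\rm c}A_{\rm c}=0,\qquad P_{\rm c}B_{\rm c}=(M_{12})_{\rm c}. \tag{23}$$

The difference of two solutions of (23) annihilates the controllable subspace $\mathcal C$ of $(A_{\rm c},B_{\rm c})$. Any real rational symmetric solution $P_{\rm c}'$ is therefore positive definite on $\mathcal C$. Choose a real rational $\Delta_0\ge0$ with nullspace $\mathcal C$, and let
$$\Delta=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau e^{A_{\rm c}^Tt}\Delta_0e^{A_{\rm c}t}\,dt .$$
This is the projection of $\Delta_0$ on the nullspace of the diagonalizable map $Y\mapsto A_{\rm c}^TY+YA_{\rm c}$, along its range. It can thus be computed by rational linear algebra. We have $\Delta\ge0$ and $\ker\Delta=\mathcal C$, because $e^{A_{\rm c}t}$ preserves $\mathcal C$ and is bounded for $t\in\mathbf R$. So $P_{\rm c}'+\gamma\Delta$ solves (23) and is positive definite for large $\gamma$. A Schur complement gives such a $\gamma$ of polynomial size.

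Finally, consider the constraint $P\ge0$. Choose real rational coordinates $x=(x_1,x_2)$ in which $\{x_1=0\}$ is the largest $A$-invariant subspace on which $M(x,0)=0$. Deleting $x_2$ gives a reduced inequality of the form (1).

If $P_1\ge0$ solves the reduced inequality, then $\mathbf{diag}(P_1,0)$ solves the original one. Conversely, let $P\ge0$ solve the original inequality, and define $x_1^TP_1x_1=\min_{x_2}x^TPx$. At a minimizer $Px=(P_1x_1,0)$, and evaluating (1) there shows that $P_1$ solves the reduced inequality. By (22) and the choice of coordinates, every solution of the reduced inequality is nonsingular. We are therefore back in the positive definite case, and theorem 2 is proved.

## 6 Conclusions and consequences for exact computation

A feasible KYP inequality with rational data has a rational solution of polynomial size, whether or not a constraint qualification holds. This has three consequences.

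- Bounded real and positive real inequalities with rational data can be verified exactly in the boundary case, and for nonminimal realizations. The certificate is one rational matrix, which can be checked by Gaussian elimination.

- Rounding an accurate numerical solution, as in [17], can fail at every precision. In the example of §2.3, no nonzero solution is a limit of rational ones. Corollary 1 identifies the equations that must be imposed before rounding, and theorem 1 computes them.

- A rational matrix $Z$ cannot always certify infeasibility, even when a real one does. Infeasibility is nevertheless decidable in polynomial time.

The results concern one KYP inequality with $P$ as its only variable. They say nothing about the exact complexity of problems with multipliers or with several coupled inequalities. The algorithm relies on polynomial factorization and the ellipsoid method, and we make no claim about its speed in practice.
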